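\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\lx}{\lessapprox}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[The critical dimension of vector Boltzmann machines]{The critical dimension for the Legendre equivalence of vector Boltzmann machines at zero temperature}
\author{Claude}
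\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider fully visible Boltzmann machines, and restricted ones with layers of comparable size, in which each of the $N$ units lies on its own sphere in $\R^n$. The weights are i.i.d.\ and sub-Gaussian, with vanishing first and third moments. We prove that with high probability the Legendre transform of the Gaussian model gives the exact ground state energy if and only if $n$ is at least a critical dimension. This dimension is asymptotic to an explicit multiple of $N^{2/5}$ which does not depend on the law of the weights. We also compute the ground state energy to order $N^{3/5}$ across the transition. The same proof shows that with high probability every optimiser of the Goemans--Williamson relaxation of Max-Cut on the random graph $G(N,1/2)$ has rank $(0.932\ldots+o(1))N^{2/5}$.
\end{abstract}

\maketitle

\section{Introduction}

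A Boltzmann machine (BM) is specified by an energy and by a prior on its units, and the prior largely decides how hard the model is. Genovese and Tantari \cite{GT} studied machines with sub-Gaussian weights in which a whole layer is confined to a single sphere. They showed that the free energy is the Legendre transform of a Gaussian one, so that it is found by a convex minimisation over one Lagrange multiplier per layer. They also asked what sets these models apart from those with binary units.

A binary unit is itself a sphere, in $\R^1$. We can therefore move between the two situations by giving each unit its own sphere in $\R^n$. The Legendre transform still makes sense, now with one multiplier per unit, and we may ask from which $n$ on it is exact. We answer this at zero temperature, for fully visible machines and for restricted ones (RBMs). The answer is the same for all sub-Gaussian weights with vanishing third moment, in particular for $\pm1$ weights. As a consequence we obtain the asymptotic rank of the semidefinite relaxation of Max-Cut on a uniformly random graph.

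\subsection{Set up}

Let $\{\xi_{ij}\}_{i<j}$ be i.i.d.\ with a fixed sub-Gaussian law such that
\begin{equation}\label{eq:mom}
\EE\xi_{ij}=0,\qquad \EE\xi_{ij}^2=1,\qquad \EE\xi_{ij}^3=0.
\end{equation}
The weight matrix $W$ is symmetric, of size $N$, and there are two architectures.
\begin{itemize}
\item \emph{Fully visible.} There is $\nu=1$ layer and $W_{ij}=\xi_{ij}/\sqrt N$ for all $i<j$. We put $E:=2$ and $\kappa:=1$.
\item \emph{Restricted.} There are $\nu=2$ layers, of sizes $\alpha N$ and $(1-\alpha)N$, where $\alpha$ stays in a compact subset of $(0,1)$. Here $W_{ij}=\xi_{ij}/\sqrt N$ if $i<j$ lie in different layers, and $W_{ij}=0$ within a layer. We put $E:=\sqrt\alpha+\sqrt{1-\alpha}$ and $\kappa:=E(\alpha(1-\alpha))^{1/4}$.
\end{itemize}
In the first case we take independent $\mathcal N(0,2/N)$ diagonal entries. They shift all energies by the same negligible amount and do not affect the optimisers.

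Let $\alpha_i$ be the fraction of the units which lie in the layer of $i$. Set $\rho_i:=1/(\nu\alpha_i)$ and $\chi_i:=\alpha_i^{-1/2}$. For both architectures
\begin{equation}\label{eq:id}
\sum_i\rho_i=N,\qquad \sum_i\frac{\rho_i}{\chi_i}=\frac{EN}2,\qquad \sum_j\EE W_{ij}^2\,\chi_j=E-\frac1{\chi_i}+O(N^{-1}).
\end{equation}
A configuration is a matrix $V\in\R^{N\times n}$ whose rows satisfy $|v_i|^2=\rho_i$. Any other choice of one radius per layer only multiplies the energy by a constant. The energy is $-\frac12\ip{W,VV^T}$, where $\ip{A,B}:=\Tr A^TB$, and we study the ground state value
$$
F_n:=\max\{\ip{W,VV^T}\,:\,V\in\R^{N\times n},\ |v_i|^2=\rho_i\}.
$$

Now give unit $i$ a Gaussian prior of inverse variance $\beta\lambda_i$, and put $\Lambda:=\diag(\lambda)$. The Gaussian integral converges exactly when $\Lambda\succ W$, and the Legendre transform of \cite{GT} becomes, up to constants, $\min_\Lambda\{\rho\cdot\lambda-\frac n\beta\log\det(\Lambda-W)\}$. As $\beta\to\infty$ this tends to
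\begin{equation}\label{eq:sdp}
F_*:=\min_{\Lambda\succeq W}\rho\cdot\lambda=\max_{X\in\cE}\ip{W,X},\qquad \cE:=\{X\succeq0\,:\,\diag X=\rho\},
\end{equation}
where the second equality is semidefinite duality. Thus $F_n\le F_*$ always. The Legendre equivalence $F_n=F_*$ holds if and only if some maximiser in \eqref{eq:sdp} has rank at most $n$. The critical dimension will be
\begin{equation}\label{eq:r}
r:=\frac52\left(\frac{4\kappa N}{15\pi}\right)^{2/5}.
\end{equation}

An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. For scalars we write $A\prec B$, or $A=O_\prec(B)$, if for every $\epsilon>0$ we have $|A|\le N^\epsilon B$ w.o.p. We use three standard consequences of the local semicircle and Marchenko--Pastur laws \cite{EYY,BEKYY}. They hold whenever the $\xi_{ij}$ are independent, centred, uniformly sub-Gaussian and of unit variance.
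\begin{itemize}
\item[\bf P1)] W.o.p.\ $\|W\|\le3$. For $k\le cN$ the $k$-th largest eigenvalue of $W$ is
$$
E-\zeta_k+O\big((k/N)^{4/3}\big)+O_\prec(N^{-2/3}),\qquad \zeta_k:=\frac{5E}{4r}\Big(\frac kr\Big)^{2/3}.
$$
\item[\bf P2)] For $N^{-2/5}\le s\le1$, w.o.p.\ $((E+s-W)^{-1})_{ii}=\chi_i+O(\sqrt s)$ for all $i$.
\item[\bf P3)] $\log\det(E+N^{-2/5}-W)$ differs by $O_\prec(\sqrt N)$ from a deterministic number which does not depend on the law of the weights.
\end{itemize}

\subsection{Main result and organisation of the paper}

The value \eqref{eq:r} can be guessed as follows. Let a configuration put a fraction $q_k$ of its mass on the $k$-th eigenvector of $W$. The squared lengths of its units then have relative fluctuations of variance $2|q|^2$. Unit $i$ has susceptibility $\chi_i$, so restoring its length costs on average $\rho_i|q|^2/(2\chi_i)$. By \eqref{eq:id} and {\bf P1)} we expect
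$$
EN-F_n\simeq N\min\Big\{\sum_{k\le n}\zeta_kq_k+\frac E4|q|^2\,:\,q_k\ge0,\ \sum_{k\le n}q_k=1\Big\}.
$$
The first term concentrates $q$ and the second spreads it. If $n$ is large enough, the minimiser occupies about $r$ levels.

\begin{theorem}\label{th:main}
Assume \eqref{eq:mom} and consider either architecture. There is $c>0$ such that the following hold w.o.p.
\begin{itemize}
\item[i)] Every maximiser $X$ in \eqref{eq:sdp} satisfies $|\rank X-r|\le N^{-c}r$. Hence $F_n=F_*$ for $n\ge(1+N^{-c})r$, and $F_n<F_*$ for $n<(1-N^{-c})r$.
\item[ii)] For fixed $x>0$ and $n=\lfloor xr\rfloor$,
$$
F_n=EN\Big(1-\frac{g(\min(x,1))+O(N^{-c})}r\Big),\qquad g(x):=\frac1{4x}+\frac34x^{2/3}-\frac3{28}x^{7/3}.
$$
The same formula holds for $F_*$, with the value $g(1)=25/28$.
\item[iii)] The eigenvalues $Nq_1\ge Nq_2\ge\dots$ of every maximiser satisfy
$$
\sum_k\Big(q_k-\frac5{2r}\big(1-(k/r)^{2/3}\big)_+\Big)^2\le\frac{N^{-c}}r.
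$$
\end{itemize}
\end{theorem}

Since $g'(x)=-(1-x^{5/3})^2/(4x^2)$, the gap $F_*-F_n$ has order $N^{3/5}$ for $x<1$, and its coefficient vanishes cubically at $x=1$.

The Goemans--Williamson relaxation \cite{GW} of Max-Cut maximises $\frac12\sum(1-X_{ij})$, summed over the edges of a graph, among the $X\succeq0$ with unit diagonal.

\begin{theorem}\label{th:cut}
Let $r=\frac52(\frac{4N}{15\pi})^{2/5}$. There is $c>0$ such that, w.o.p., every optimiser of the Goemans--Williamson relaxation on $G(N,1/2)$ has rank $(1+O(N^{-c}))r$, and the optimal value is
$$
\frac{\#\{\mathrm{edges}\}}2+\frac{N^{3/2}}4\Big(1-\frac{25/28+O(N^{-c})}r\Big).
$$
\end{theorem}

For Gaussian weights the eigenvectors are Haar distributed, and the heuristics can be justified directly. The main difficulty is to leave the Gaussian case. A Lindeberg replacement needs a positive temperature, and a temperature low enough to make the thermal energy $o(N^{3/5})$ gives far too large an error.

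We get round this by an equivalence of ensembles. We measure a thin shell around a set of configurations with the Gibbs measure of the \emph{Gaussian} machine, at a temperature which is only a small negative power of $N$. The thermal energy is then large, but it cancels against the normalisation. The logarithm of the measure of the shell gives the least energy of the set to precision $o(N^{3/5})$, and it is smooth enough in the weights to be compared.

Section \ref{s:apriori} contains a priori estimates and Section \ref{s:gauss} treats Gaussian weights. The comparison is carried out in Section \ref{s:weights}. Theorems \ref{th:main} and \ref{th:cut} are proved in Section \ref{s:legendre}, where a cavity argument leads from energies to the exact rank. We do not treat positive temperature, Hopfield couplings, or weights with nonzero third moment. In particular $G(N,p)$ with $p\ne1/2$ is not covered.

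\subsection{Related literature}

For arbitrary weights \eqref{eq:sdp} has a maximiser of rank at most $\sqrt{2N}$ \cite{Bar,Pat}. For the fully visible machine with Gaussian weights, Montanari and Sen \cite{MS} proved $F_*=2N+o(N)$. The exponent $2/5$ was predicted for that model by Hastings \cite{Has}. Aspelmeier and Moore \cite{AM} interpreted it as a generalised Bose--Einstein condensation; see also \cite{LDY}.

Two recent papers are closest to ours. Bhardwaj and Narayanan \cite{BN} prove a lower bound on the rank of Max-Cut optimisers and, motivated by Hastings' prediction, conjecture its counterpart for unweighted random graphs. Theorem \ref{th:cut} establishes the exponent for $G(N,1/2)$ and identifies the constant. The preprint \cite{ORS} obtains an asymptotic equality for the rank of every optimiser in a random matrix model, and treats spin dimensions proportional to $N^{2/5}$. We therefore claim no priority for the fully visible machine with Gaussian weights. To our knowledge, sharp results were not available for discrete weights, for random graphs or for RBMs.

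Several tools are borrowed. The replacement of the disorder in a partition function follows \cite{CH}, and its use for resolvents follows \cite{TV,EYY}. The combination of the Cameron--Martin formula with isoperimetry is the classical route to Gaussian large deviations. The splitting of a local field into a cavity field and a reaction term goes back, for vector spins, to \cite{BM}. We use freely the standard concentration inequalities \cite{Led}, the Hanson--Wright inequality \cite{RV} and the matrix Chernoff bound \cite{Tro}.

\section{A priori estimates}\label{s:apriori}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms of vectors. The diagonal matrices of vectors $z,d$ are denoted by $Z,D$. Put
$$
\delta:=N^{-2/5},\qquad \eta:=N^{-1/100},\qquad H:=E+\delta-W,\qquad G:=H^{-1}.
$$
By {\bf P1)}, $H\succeq\delta/2$ and the $k$-th smallest eigenvalue of $H$ is comparable with $\delta+(k/N)^{2/3}$. In particular $|G|^2=O(N/\sqrt\delta)$.

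Let $L:=N^{c_*}$, where $c_*>0$ is a small constant. We write $A\lx B$ if $|A|\le L^CB$. We write $A\ll B$, or $A=o_*(B)$, if $A\lx N^{-c}B$. The constants $C,c>0$ never depend on $c_*$, although those in a conclusion may depend on those in the hypotheses. Only finitely many of them occur, and $c_*$ is chosen last. Thus $A\ll B$ gains more than any power of $L$ that we shall meet. All statements about $W$ are meant to hold w.o.p., simultaneously for all the matrices and vectors which satisfy their hypotheses.

For $u\in\R^N$ let $u^\circ:=u-\rho\sum_iu_i/N$. We shall often use that
\begin{equation}\label{eq:circ}
z\cdot u^\circ=z'\cdot u,\qquad z':=z-\frac{z\cdot\rho}N\mathbf 1\perp\rho,\qquad |z'|\le C|z|,\quad |z'|_\infty\le C|z|_\infty.
\end{equation}

The first lemma says that configurations of low energy are delocalised.

\begin{lemma}\label{l:sparse}
For all $I\subset\{1,\dots,N\}$ and $X\succeq0$,
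\begin{equation}\label{eq:S}
\sum_{i\in I}X_{ii}\prec\ip{H,X}+\frac{|I|}N\Tr X.
\end{equation}
Consequently
\begin{equation}\label{eq:S1}
\sum_iX_{ii}1_{\{X_{ii}>L\Tr X/N\}}\prec\ip{H,X}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to take $X=yy^T$. Fix a small $\epsilon>0$. We may assume $|I|\le N^{1-2\epsilon}$, and we set $s:=\max(\delta,N^{\epsilon-1}|I|)$. Let $R:=(E+s-W_{I^cI^c})^{-1}$. The inverse of a principal submatrix of a positive matrix is dominated by the corresponding submatrix of the inverse. So {\bf P1)} and {\bf P2)} give, for all $I$ at once,
$$
0\preceq R\preceq 2/s,\qquad R_{jj}\le\chi_j+o(1).
$$
Condition on a matrix $W_{I^cI^c}$ with these properties. For a unit vector $x\in\R^I$, the vector $W_{I^cI}x$ has independent sub-Gaussian coordinates. By \eqref{eq:id} and the Hanson--Wright inequality, $x^TW_{II^c}RW_{I^cI}x\le E-c$ except with probability $e^{-c'Ns}$. Also $|x^TW_{II}x|$ is smaller than any given constant except with probability $e^{-c'N}$.

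As $Ns\ge N^\epsilon|I|$, we can take a union bound over $I$ and over a fine net of vectors $x$. It shows that the Schur complement $E+s-W_{II}-W_{II^c}RW_{I^cI}$ is at least $c/2$. Hence $\frac c2\sum_{i\in I}y_i^2\le y^T(E+s-W)y$, which gives \eqref{eq:S}.

For the set $I$ in \eqref{eq:S1}, the last term of \eqref{eq:S} is at most $L^{-1}\sum_IX_{ii}$ and can be absorbed.
\end{proof}

We call $X\succeq0$ \emph{tame} if
$$
\Tr X\le2N,\qquad |X|\lx N\sqrt\delta,\qquad \sum_iX_{ii}^2\lx N,\qquad \sum_{i,j}X_{ij}^4\lx N^2\delta^{5/3}.
$$
This notion does not involve the weights.

\begin{lemma}\label{l:tame}
Let $X\succeq0$ satisfy $\Tr X\le2N$, $|X|\lx N\sqrt\delta$ and $\ip{H,X}\lx N\delta$. Then $X$ is tame if either \emph{a)} $\max_iX_{ii}\lx1$, or \emph{b)} $X\preceq bG$ with $b\lx N\delta^2$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:S1} to $yy^T$ gives
\begin{equation}\label{eq:l4}
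\sum_jy_j^4\lx|y|_\infty^2\,y^THy+|y|^4/N.
\end{equation}

a) Write $X=A+B$, where $A$ collects the eigenvalues below $N\delta^{2/3}$ and $B$ the others. We sum \eqref{eq:l4} over the columns of $A$ and use $A^2\preceq\|A\|A$. This gives
$$
\sum A_{ij}^4\lx\|A\|\big(\ip{H,A}+|A|^2/N\big)\lx N^2\delta^{5/3}.
$$
Next, $\Tr B\lx N\delta^{1/3}$. By \eqref{eq:S1} there is a set $I$ with $\sum_IB_{ii}\lx N\delta$ and $B_{ii}\lx\delta^{1/3}$ off $I$. We use $B_{ij}^2\le B_{ii}B_{jj}$ and $\sum_jB_{ij}^2\le\|B\|B_{ii}$. The pairs with no, one or two indices in $I$ contribute to $\sum B_{ij}^4$, up to powers of $L$, at most
$$
\delta^{2/3}|B|^2,\qquad \delta^{1/3}\|B\|N\delta,\qquad (N\delta)^2
$$
respectively. Each is $\lx N^2\delta^{5/3}$.

b) We may take $b\ge N\delta^2$. By {\bf P2)}, $X_{ii}\le Cb$. The set $I:=\{i:X_{ii}>2L\}$ has $\sum_IX_{ii}\lx N\delta$, so $\sum X_{ii}^2\lx N+bN\delta\lx N$. Setting the rows and columns in $I$ to zero leaves a matrix covered by a), since $\|H\|=O(1)$. For $i\in I$, the $i$-th column $y$ of $X$ satisfies $y^THy\le bX_{ii}$, $|y|_\infty^2\le CbX_{ii}$ and $|y|^2\le2bX_{ii}/\delta$. By \eqref{eq:l4} these columns contribute $\lx b^3N\delta\lx N^2\delta^2$.
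\end{proof}

For Gaussian weights, $W$ has the law of $OWO^T$, where $O$ is an independent Haar rotation of each layer. A $K$-Lipschitz function of $O$ deviates by $t$ from its mean, or from its median, with probability at most $2e^{-cNt^2/K^2}$. Let $f(z,O)$ be a seminorm in $z$ which is $K|z|_\infty$-Lipschitz in $O$. A union bound gives, for all $I$,
\begin{equation}\label{eq:sets}
f(1_I,O)\le\operatorname{median}f(1_I,\cdot)+O_\prec\big(K\sqrt{|I|/N}\big).
\end{equation}
Writing the positive and negative parts of $z$ as integrals of indicators, we also have
\begin{equation}\label{eq:cake}
f(1_I)\le A+B\sqrt{|I|}\ \text{ for all }I\quad\Longrightarrow\quad f(z)\le C(A|z|_\infty+B|z|\log N).
\end{equation}

Let $z^c$ be $z$ minus its average on each layer. For the RBM let $\Theta$ be the diagonal matrix equal to $1$ on the first layer and $-1$ on the second, so that $\Theta W\Theta=-W$. If $z\perp\rho$, then $Z=Z^c+\bar z\Theta$ with $|\bar z|\le C|z|/\sqrt N$. For one layer we set $\Theta=0$.

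\begin{lemma}\label{l:two}
$|G^{1/2}ZG^{1/2}|\prec|z|$ for all $z\perp\rho$.
\end{lemma}

\begin{proof}
Take Gaussian weights first and condition on the spectrum. The seminorm $f(z):=|G^{1/2}Z^cG^{1/2}|$ has $K=O(1/\delta)\le\sqrt N$. Since the indices in a layer are exchangeable,
$$
\EE f(z)^2=\sum_{i,j}z^c_iz^c_j\,\EE G_{ij}^2\le\sum_i(z_i^c)^2\,\EE G_{ii}^2\le C|z|^2.
$$
So $f(z)\prec|z|$ by \eqref{eq:sets} and \eqref{eq:cake}. For the RBM, $|G^{1/2}\Theta G^{1/2}|^2=\Tr G/(E+\delta)=O(N)$. This proves the Gaussian case.

In general, let $\mathcal M(W)$ be the matrix of the quadratic form $z\mapsto|G^{1/2}ZG^{1/2}|^2$ on $\rho^\perp$. Fix $p\in\mathbb N$ and a large $C_0$. Put $\phi(W):=\Tr\mathcal M(W)^p$ if $H\succeq\delta/4$ and $\max G_{ii}\le C_0$, and $\phi(W):=0$ otherwise. We replace the Gaussian weights by the $\xi_{ij}$ one at a time.

Consider the step at $(i,j)$. Let $W(x)$ be the current matrix with $x$ in that position, and let $\Delta:=e_ie_j^T+e_je_i^T$. We have $\pm\Delta\preceq(G_{ii}+G_{jj})H$. So {\bf P1)} and {\bf P2)} imply that w.o.p.\ $W(0)$ satisfies $H\succeq\delta/3$ and $\max G_{kk}\le C_0/2$. On this event
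$$
G(x)=G(0)^{1/2}(1-xB)^{-1}G(0)^{1/2},\qquad \|B\|\le C_0.
$$
Thus $\mathcal M(W(x))=A^T((1-xB)^{-1})^{\otimes2}A$ for a matrix $A$ which does not depend on $x$. By H\"older's inequality, $\Tr\mathcal M(W(x))^p$ is analytic and bounded by $4^p\phi(W(0))$ on a complex disc of fixed radius. It equals $\phi(W(x))$ for real $|x|\le N^{-1/4}$.

We expand to third order and use \eqref{eq:mom}. Each step multiplies $\EE\phi$ by at most $1+C_pN^{-2}$, up to an additive error smaller than any power of $N$. Hence $\EE\phi(W)\le C_p'N^2$ for every $p$, and Markov's inequality concludes the proof.
\end{proof}

\section{Ground states for Gaussian weights}\label{s:gauss}

For $X\succeq0$ let $q(X)$ be the decreasing sequence of eigenvalues of $X/N$. Put $\hat\zeta_k:=\min(\zeta_k,L\delta)$ and
$$
\Phi(q):=N\sum_k\hat\zeta_kq_k+\frac{EN}4|q|^2,\qquad \pen(X):=\sqrt\delta\,|(\diag X)^\circ|_1+\delta\,|\Tr X-N|.
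$$
We abbreviate $\Phi(q(X))$ to $\Phi(X)$. The \emph{profile} of $X$ is $\pi(X):=(\diag X,q(X))$, and we measure profiles by
$$
\|(u,q)\|_*:=\frac{|u^\circ|}{\sqrt{N\delta}}+\frac{|\sum_iu_i|}N+\frac{|q|}{\sqrt\delta}.
$$
Only $\lx1/\delta$ of the $\hat\zeta_k$ differ from $L\delta$. Therefore, on matrices with $|X|\lx N\sqrt\delta$, both $\Phi$ and $\pen$ are Lipschitz functions of the profile with constant $\lx N\delta$. Recall also that $|q(X)-q(X')|\le|X-X'|/N$.

In this section the weights are Gaussian. We prove three statements.

\begin{proposition}\label{p:lower}
If $X\succeq0$, $|X|\lx N\sqrt\delta$ and $\ip{H,X}\lx N\delta$, then
\begin{equation}\label{eq:GI}
\ip{E-W,X}\ge\Phi(X)-L^C\pen(X)-o_*(N\delta).
\end{equation}
\end{proposition}

\begin{proposition}\label{p:trial}
Let $q$ be a deterministic decreasing probability vector with $O(1/\delta)$ nonzero entries, each $O(\delta)$. There is $X\succeq0$ with $\max X_{ii}=O(1)$, $\|\pi(X)-(\rho,q)\|_*\ll1$ and $\ip{E-W,X}\le\Phi(q)+o_*(N\delta)$.
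\end{proposition}

\begin{proposition}\label{p:diag}
Let $A,T,R>0$ be deterministic. If $X\succeq0$, $\ip{H,X}\le A$, $\Tr X\le T$, $|X|\le R$ and $z\perp\rho$, then
$$
|\ip{Z,X}|\prec|z|_\infty A+\frac{|z|}{\sqrt N}\big(\sqrt{AT}+R\big).
$$
\end{proposition}

Let $P_k$ be the projection on the top $k$ eigenvectors of $W$, and let $\Pi_k:=P_k+\Theta P_k\Theta$. This is a projection which commutes with $W$ and preserves the layers. Condition on the spectrum and on the top $k$ eigenvectors. For any function $f$, the matrix $f(W)(1-\Pi_k)$ is then invariant in law under the rotations of each layer which fix the range of $\Pi_k$. Its conditional mean is $1-\Pi_k$ times a scalar on each layer, and the scalar is fixed by the partial trace.

Put $K:=\lfloor N\eta^{3/2}\rfloor$ and $P:=P_K$. Take a deterministic $M$ with $L\sqrt\delta\le M\lx\sqrt\delta$. Let $[u]$ be the point of $[-M,M]$ nearest to $u$, and let $\psi(u):=2u[u]-[u]^2$. The function $\psi$ is $2M$-Lipschitz and equals $u^2$ on $[-M,M]$.

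\begin{lemma}\label{l:rows}
Let $X=PXP\succeq0$ satisfy $\ip{H,X}\lx N\delta$, $|X|\le NM/L$ and $0\le N-\Tr X\ll N\sqrt\delta$. Then
$$
\sum_i\frac{\rho_i}{4\chi_i}\,\psi\Big(\frac{X_{ii}}{\rho_i}-1\Big)=\frac E{4N}|X|^2+o_*(N\delta).
$$
\end{lemma}

\begin{proof}
Let $Q$ be the $K\times K$ matrix of $X/N$ in the eigenbasis. By {\bf P1)} it belongs to the class
$$
\mathcal Q:=\Big\{Q\succeq0\,:\,\Tr Q\le1,\ \sum_k\frac kNQ_{kk}\le\varrho^2\Big\},\qquad \varrho:=L^C\eta^{1/4}\sqrt\delta.
$$
Fix a layer, of size $N'$. On it the top $K$ eigenvectors form $\nu^{-1/2}U$, where $U$ is a Haar frame. By Gram--Schmidt we may write $\sqrt{N'}UR=A$, where $A$ has independent standard Gaussian rows $a_i$ and $R$ is upper triangular.

The entries of $\sqrt{N'}R$ are independent, standard Gaussian above the diagonal and chi distributed on it. Hence the first $k$ columns of $R-1$ have norm $\prec\sqrt{k/N}$. Splitting the columns into dyadic blocks gives $|(R-1)Q^{1/2}|\prec\varrho$ on $\mathcal Q$. Since $X_{ii}/\rho_i=N'(UQU^T)_{ii}$, we get
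$$
\sum_i|X_{ii}/\rho_i-a_i^TQa_i|\prec N\varrho.
$$

Let $\varepsilon_i$ be independent signs. By symmetrisation and contraction \cite[Lemma 6.3, Theorem 4.12]{LT}, every $L^p$ norm of
$$
\sup_{\mathcal Q}\Big|\sum_i\big(\psi(a_i^TQa_i-1)-\EE\psi(a_i^TQa_i-1)\big)\Big|
$$
is at most $8M$ times that of $\sup_{\mathcal Q}|\sum_i\varepsilon_i(a_i^TQa_i-1)|$. The upper left $k\times k$ corner of $\sum\varepsilon_ia_ia_i^T$ has norm $\prec\sqrt{Nk}$, with the corresponding moment bounds. The same dyadic splitting then bounds the last supremum by $O_\prec(N\varrho)$. All errors so far are $\prec MN\varrho\ll N\delta$.

Finally, $\EE(a^TQa-1)^2=2|Q|^2+(1-\Tr Q)^2$, and $|a^TQa-1|>M$ has probability $O(e^{-cL})$. We sum over the layers and use \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
If $|\Tr X-N|>N/2$ the claim is trivial for $C$ large. Otherwise we rescale $X$, at a cost $\lx\delta|\Tr X-N|$, and assume $\Tr X=N$. Choose $M$ so that $|X|\le NM/L$. Write $X=VV^T$ and set
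$$
V_t:=PV,\qquad V_b:=V-V_t,\qquad X_t:=V_tV_t^T,\qquad X_b:=V_bV_b^T.
$$
Then $|V_b|^2\lx N\delta/\eta$, and $|X-X_t|\le2\|X\|^{1/2}|V_b|\ll N\sqrt\delta$.

Put $u_i:=(X_t)_{ii}/\rho_i-1$ and $d_i:=[u_i]/(2\chi_i)$. We start from the identity
$$
d\cdot(\diag X-\rho)=\sum_i\rho_id_iu_i+2\ip{V_b,DV_t}+\ip{D,X_b}.
$$
The last term is $\ll N\delta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\ip{H,X_b}\ge\sum_i\rho_id_iu_i-\ip{G(1-P),DX_tD}-L^C\pen(X)-o_*(N\delta).
\end{equation}

We now bound the quadratic term. Let $P':=P_{\lfloor\sqrt N\rfloor}$ and $X':=P'XP'$. Since $|(1-P')V|^2\lx N^{1-1/15}$, the trace norms of $X-X'$ and $X_t-X'$ are $\lx N^{1-1/30}$. So replacing $X_t$ by $X'$ in \eqref{eq:cs} costs $\lx M^2N^{1-1/30}/\eta\ll N\delta$.

Condition on the spectrum and on the top $K$ eigenvectors. We have $G(\Pi_K-P)\preceq\Pi_K$ and $\chi_i\ge1$. By {\bf P2)} the conditional mean $\bar G$ of $G(1-P)$ therefore satisfies $\bar G\preceq(1+C\eta)\diag(\chi)$. For sign vectors $z,z'$ and a matrix $Y=P'YP'$ with $|Y|=1$, the quantity $\ip{G(1-P),ZYZ'}$ is an $O(1/\eta)$-Lipschitz function of the rotation. The signs and a $\frac12$-net of such $Y$ make $e^{O(N)}$ choices. By a union bound and multilinearity,
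$$
\ip{G(1-P)-\bar G,DX'D}\prec M^2|X'|/\eta\ll N\delta.
$$
Since $|\diag X'-\rho|_1\lx|(\diag X)^\circ|_1+N^{1-1/30}$, we conclude that
$$
\ip{G(1-P),DX_tD}\le\sum_i\rho_i\chi_id_i^2+L^C\pen(X)+o_*(N\delta).
$$

Now $d_iu_i-\chi_id_i^2=\psi(u_i)/(4\chi_i)$. So \eqref{eq:cs} and Lemma \ref{l:rows} give
$$
\ip{E-W,X_b}\ge\frac E{4N}|X_t|^2-L^C\pen(X)-o_*(N\delta).
$$
By von Neumann's trace inequality and {\bf P1)}, $\ip{E-W,X_t}\ge N\sum\hat\zeta_kq_k(X_t)-o_*(N\delta)$. We add the two bounds and note that $\Phi(X)-\Phi(X_t)\ll N\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:trial}]
Let $k$ be the number of nonzero entries of $q$, and let $\Pi:=\Pi_k$. Let the $j$-th column of $V_0$ be $\sqrt{Nq_j}$ times the $j$-th eigenvector, and put $X_0:=V_0V_0^T$. Set $u_i:=(X_0)_{ii}/\rho_i-1$ and $d_i:=u_i/(2\chi_i)$. Then $|d|_\infty\prec\sqrt\delta$, and $d$ has mean zero on each layer. Our trial configuration is
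$$
V:=V_0-B,\qquad B:=(H+\eta)^{-1}(1-\Pi)DV_0,\qquad X:=VV^T.
$$
Since $P_k\preceq C\delta G$, Lemma \ref{l:two} applied to $D$ and $\Theta D$ gives $|\Pi DV_0|^2\prec\|X_0\|\delta^2|d|^2\ll N\delta$. Moreover $\Pi_{ii}\prec k/N$, so each row of $\Pi DV_0$ has norm $\prec\sqrt\delta$.

For vectors $x,y$ determined by the top $k$ eigenvectors, concentration and {\bf P2)} give
$$
x^T(H+\eta)^{-1}(1-\Pi)y=x^T\diag(\chi')(1-\Pi)y+O_\prec\Big(\frac{|x||y|}{\eta\sqrt N}\Big),\qquad |\chi'-\chi|_\infty=O(\sqrt\eta).
$$
Take $x=e_i$. Letting $y$ run over the columns of $DV_0$ shows that each row of $B$ has norm $\prec\sqrt\delta/\eta$. Taking $y=DX_0e_i$, for which $|y|\prec\delta\sqrt N$, gives
$$
(BV_0^T)_{ii}=\rho_i\chi_id_i+f_i,\qquad |f|\ll\sqrt{N\delta}.
$$
Thus $X_{ii}=\rho_i-2f_i+O_\prec(\delta/\eta^2)$ and $X_{ii}=O(1)$. Also $|X-X_0|\ll N\sqrt\delta$. This proves the claims on the diagonal and on the profile.

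As for the energy, $\ip{H,X}=\ip{H,X_0}+\ip{B,HB}$, and by Lemma \ref{l:rows}
$$
\ip{B,HB}\le\ip{B,DV_0}=\sum_i\frac{\rho_iu_i^2}{4\chi_i}+o_*(N\delta)=\frac{EN}4|q|^2+o_*(N\delta).
$$
The term $\ip{H,X_0}$ is computed from {\bf P1)}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:diag}]
The identity $\Theta H+H\Theta=2(E+\delta)\Theta$ gives $|\ip{\Theta,X}|\le C\sqrt{AT}$. So it is enough to bound $f(z):=\sup_X|\ip{Z^c,X}|$, where $X$ ranges over the matrices in the statement. Given the spectrum, this is a $4R|z|_\infty$-Lipschitz function of the rotation. By \eqref{eq:sets} and \eqref{eq:cake} it suffices to show, for each fixed $z=1_I$ and with $p:=|I|/N$, that
\begin{equation}\label{eq:one}
|y^TZ^cy|\prec y^THy+\sqrt p\,|y|\sqrt{y^THy}\qquad\text{for all }y.
\end{equation}

Split $y=y'+y''$, where $y'$ lies in the spectral subspace $\{H\le p\}$ and $y''$ in its complement. Then $p|y''|^2\le y^THy$. So all the terms which contain $y''$ obey \eqref{eq:one}, by \eqref{eq:S} and Cauchy--Schwarz.

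For $\delta/2\le s\le p$ the subspace $\{H\le s\}$ has dimension $k=O(Ns^{3/2})=O(|I|)$. Bernstein's inequality on the sphere and a net show that the compression of $Z^c$ to it has norm $\prec\sqrt{pk/N}\le C\sqrt{ps}$. Summing over dyadic $s$ gives \eqref{eq:one} for $y'$.
\end{proof}

\section{Equivalence of weights}\label{s:weights}

We now show that the energy needed to realise a tame profile does not depend on the law of the weights.

\begin{theorem}\label{th:transfer}
Let $W,\tilde W$ have the same architecture and possibly different laws, both satisfying \eqref{eq:mom}, and put $\tilde H:=E+\delta-\tilde W$. Let $\cS$ be a deterministic set of tame matrices. W.o.p., for every $X\in\cS$ with $\ip{H,X}\lx N\delta$ there is $\tilde X\succeq0$ such that
$$
\inf_{X'\in\cS}\|\pi(\tilde X)-\pi(X')\|_*\ll1,\qquad \ip{\tilde H,\tilde X}\le\ip{H,X}+o_*(N\delta).
$$
The bounds are uniform in $\cS$.
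\end{theorem}

\begin{proof}
Put $m:=\lceil N^{0.405}\rceil$, $\beta:=N^{0.41}$ and $\theta:=m/\beta$. Let $\gamma_W$ be the law of an $N\times m$ matrix $\Gamma$ with independent $\mathcal N(0,G/\beta)$ columns. This is the Gibbs measure of a Gaussian machine with $m$ components. For $Y\in\R^{N\times m}$ put $\hat\pi(Y):=\pi(YY^T)-(\theta\chi,0)$. We define the deterministic compact shell
$$
\cA:=\Big\{Y\,:\,\inf_{X'\in\cS}\|\hat\pi(Y)-\pi(X')\|_*\le N^{-1/1000},\ \ \sum_{i,j}(YY^T)_{ij}^4\le N^2\delta^{8/5}\Big\}
$$
and its cost $\mathcal I(W):=-\frac2\beta\log\gamma_W(\cA)$.

\emph{Step 1: thermal noise does not change profiles.} There is a closed symmetric set $\cT$ with $\gamma_W(\cT)\ge9/10$ on which
$$
\|\Gamma\|^2\lx\frac N\beta,\qquad |\diag\Gamma\Gamma^T-\theta\chi|\lx\theta\sqrt{N\delta},\qquad |G^{1/2}Z\Gamma|^2\lx\theta|z|^2\ \text{ for all }z\perp\rho.
$$
The first bound holds since $\Tr G+m\|G\|=O(N)$. The second follows from {\bf P2)} and a variance computation. The quadratic form in the third is a sum of $m$ independent positive forms, one for each column. Each has norm $\prec1/(\beta\delta)\le\theta$, and the sum has mean $\theta|G^{1/2}ZG^{1/2}|^2$. So the third bound follows from Lemma \ref{l:two} and the matrix Chernoff bound.

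Let $\Gamma\in\cT$, and let $V\in\R^{N\times m}$ be any matrix with $|V|^2=O(N)$ and $\ip{H,VV^T}\lx N\delta$. For $z\perp\rho$,
$$
|\ip{V,Z\Gamma}|\le|H^{1/2}V|\,|G^{1/2}Z\Gamma|\lx\sqrt{\theta N\delta}\,|z|.
$$
Also $|\ip{V,\Gamma}|\lx\sqrt\theta N$ and $|(V+\Gamma)(V+\Gamma)^T-VV^T|\lx N/\sqrt\beta$. With \eqref{eq:circ} these give
\begin{equation}\label{eq:noise}
\|\hat\pi(V+\Gamma)-\pi(VV^T)\|_*\lx N^{-1/400}.
\end{equation}
Here $V$ is allowed to depend on $\Gamma$.

\emph{Step 2: from a configuration to the shell.} Let $X$ be as in the statement. Put $V:=X^{1/2}\mathcal G/\sqrt m$, where $\mathcal G$ is a standard Gaussian $N\times m$ matrix. For $p=1,2$ we have
$$
\EE(VV^T-X)_{ij}^{2p}\le C(X_{ii}X_{jj}/m)^p.
$$
Both $\Tr VV^T$ and $\ip{H,VV^T}$ have relative variance at most $2/m$. Since $X$ is tame, we can fix a realisation of $V$ such that
$$
\|\pi(VV^T)-\pi(X)\|_*\lx N^{-1/400},\qquad \ip{H,VV^T}\le\ip{H,X}+o_*(N\delta),
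$$
and such that $VV^T$ satisfies the last two conditions of tameness.

Under $\gamma_W$, the sum of the fourth powers of the entries of $V\Gamma^T$ has mean $\lx N^2/\beta^2$. For $\Gamma\Gamma^T$ the mean is $O(|G|^2+N^2/m^2)$. Both are $\lx N^2\delta^2$. By \eqref{eq:noise} and Markov's inequality there is a symmetric set $\cT'$ with $\gamma_W(\cT')\ge1/2$ and $V+\cT'\subset\cA$. The Cameron--Martin formula and Jensen's inequality give $\gamma_W(\cA)\ge\frac12e^{-\beta\ip{H,VV^T}/2}$. Hence $\cA$ has positive Lebesgue measure and
\begin{equation}\label{eq:fw}
\mathcal I(W)\le\ip{H,X}+o_*(N\delta).
\end{equation}

\emph{Step 3: the cost is universal.} Up to a constant which does not depend on $W$,
$$
-\mathcal I(W)=\theta\log\det H+\frac2\beta\log\int_{\cA}e^{-\beta\ip{H,YY^T}/2}dY.
$$
The first term is handled by {\bf P3)}. In the second, we truncate the coefficient $(YY^T)_{ij}$ of each $W_{ij}$ at $\pm\sqrt N/\beta$. By the definition of $\cA$ this changes the term by at most
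$$
\max|W_{ij}|\,(\beta/\sqrt N)^3N^2\delta^{8/5}\prec\beta^3\delta^{8/5}=N^{0.59}.
$$
Let $\Psi(W)$ be the logarithm of the truncated integral. The weight $\xi_{ij}$ enters the exponent as $\xi_{ij}b_{ij}(Y)$, where
$$
|b_{ij}|\le1,\qquad \sum b_{ij}^2\lx\beta^2N\delta,\qquad \sum b_{ij}^4\le\beta^4\delta^{8/5}\qquad\text{on }\cA.
$$
So $\Psi/\beta$ is a convex function of the independent normalised entries, with Lipschitz constant $\lx\sqrt{N\delta}$. By truncation and Talagrand's inequality it lies within $o_*(N\delta)$ of its mean.

To compare the means, let each weight of $W_t$ independently have the first law with probability $t$ and the second otherwise. Let $\mathbf E_x$ denote the Gibbs average on $\cA$ when the weight at $(i,j)$ is set to $x$. The fourth derivative of $\Psi$ in this weight is a cumulant of $b_{ij}$, so it is bounded by $C\,\mathbf E_xb_{ij}^4$. Since $|b_{ij}|\le1$,
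$$
e^{-2|x|}\,\mathbf E_0b_{ij}^4\le\mathbf E_xb_{ij}^4\le e^{2|x|}\,\mathbf E_0b_{ij}^4.
$$
We expand around $x=0$. The first three orders cancel by \eqref{eq:mom}. The upper bound above controls the remainder by $C\,\EE\mathbf E_0b_{ij}^4$. The lower bound lets us return to the Gibbs average $\mathbf E$ of $W_t$ itself, because $\mathbf E_0b_{ij}^4$ is independent of the weight at $(i,j)$. Therefore
$$
\Big|\frac d{dt}\EE\Psi(W_t)\Big|\le C\,\EE\,\mathbf E\sum b_{ij}^4\le C\beta^4\delta^{8/5}.
$$
After division by $\beta$ this is again $O(N^{0.59})$, while $N\delta=N^{0.6}$. We have proved
\begin{equation}\label{eq:univ}
\mathcal I(W)-\mathcal I(\tilde W)\ll N\delta.
\end{equation}

\emph{Step 4: from the shell to a configuration.} Let $\tilde\cT$ be the set of Step 1 for $\tilde W$. Let $s$ be its distance from $\cA$ in the Cameron--Martin norm $\sqrt\beta\,|\tilde H^{1/2}V|$. Gaussian isoperimetry gives $\gamma_{\tilde W}(\cA)\le e^{-s^2/2}$. So there are $Y\in\cA$ and $\Gamma\in\tilde\cT$ such that $\tilde X:=(Y-\Gamma)(Y-\Gamma)^T$ satisfies $\ip{\tilde H,\tilde X}\le\mathcal I(\tilde W)$. The energy bound follows from \eqref{eq:fw} and \eqref{eq:univ}. The bound on the profile follows from \eqref{eq:noise} with $V=Y-\Gamma$.
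\end{proof}

\begin{corollary}\label{c:all}
For all weights satisfying \eqref{eq:mom} the following hold.
\begin{itemize}
\item[a)] Inequality \eqref{eq:GI} is valid for every tame $X$ with $\ip{H,X}\lx N\delta$.
\item[b)] For $q$ as in Proposition \ref{p:trial} there is $X\in\cE$ with $|q(X)-q|\ll\sqrt\delta$ and $\ip{E-W,X}\le\Phi(q)+o_*(N\delta)$.
\item[c)] Let $a\in(0,1]$ be deterministic. Let $X\succeq0$ satisfy $\ip{H,X}=O(N\delta)$, $\Tr X\le a^2N$ and $|X|\le aN\sqrt\delta$. If $|z|_\infty\le a$ and $|z|^2=O(N\delta)$, then $|z\cdot(\diag X)^\circ|\prec aN\delta+o_*(N\delta)$.
\item[d)] Let $X\succeq0$ satisfy $\ip{H,X}\le bN\delta$, $\Tr X\le bN$ and $|X|\le bN\sqrt\delta$. Then $u:=(\diag X)^\circ$ satisfies $\sum_i\min(u_i^2,|u_i|)\prec\max(b,b^2)N\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
a) The function $\mathcal F(X):=\Phi(X)+\delta\Tr X-L^C\pen(X)$ is Lipschitz in the profile, with constant $\lx N\delta$. Apply Theorem \ref{th:transfer}, with $\tilde W$ Gaussian, to the sets $\{X\text{ tame}:\mathcal F(X)\ge v\}$. Only polynomially many integers $v$ are needed. Proposition \ref{p:lower} applied to $\tilde X$ gives the claim.

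b) The matrix of Proposition \ref{p:trial} is tame by Lemma \ref{l:tame}. Apply the theorem from Gaussian weights to $W$, with $\cS$ the set of tame matrices whose profile is within $o_*(1)$ of $(\rho,q)$. Rescale the resulting matrix $VV^T$ to have trace $N$, and then normalise the rows of $V$. The last operation moves $V$ by $o_*(\sqrt{N\delta})$, which preserves both estimates.

c) Set to zero the rows and columns with $X_{ii}>L$. By \eqref{eq:S1} this changes $z\cdot(\diag X)^\circ$ by $O_\prec(aN\delta)$ and keeps $\ip{H,X}\prec N\delta$. The new matrix is tame by Lemma \ref{l:tame}. The supremum of $z\cdot(\diag X)^\circ$ over the admissible $z$ is an $O(N\delta)$-Lipschitz function of the profile. We argue as in a), including the bounds on $\Tr X$ and $|X|$ in the definition of the sets, and use Proposition \ref{p:diag} with \eqref{eq:circ}.

d) Call the sum $h$. Let $\bar u$ be $u$ truncated at $\pm1$, so that $|\bar u|^2\le\bar u\cdot u=h$. Apply c) to $X/b$, with $a=1$ and $z=\min(1,\sqrt{N\delta/h})\,\bar u$.
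\end{proof}

\section{Legendre equivalence of priors}\label{s:legendre}

We first reduce Theorem \ref{th:cut} to a variant of Theorem \ref{th:main}. The adjacency matrix of $G(N,1/2)$ has entries $(1-\xi_{ij})/2$, where the $\xi_{ij}$ are uniform signs. With zero diagonal in $W$, the Goemans--Williamson objective equals
$$
\frac{\#\{\mathrm{edges}\}}2+\frac N8+\frac{\sqrt N}8\ip{W-\mathbf 1\mathbf 1^T/\sqrt N,X}.
$$
Conjugate by the diagonal matrix of an independent uniform sign vector $\sigma$. This preserves $\cE$ and the rank, turns $\mathbf 1$ into $\sigma$, and turns $W$ into a matrix with the same law which is independent of $\sigma$. So both theorems follow if we prove Theorem \ref{th:main} with $W$ replaced by
$$
J:=W-\iota\,\sigma\sigma^T/\sqrt N,\qquad \iota\in\{0,1\},
$$
where $\sigma$ is independent of $W$ and $\iota=1$ is allowed for one layer only. From now on $F_n$ and $F_*$ refer to $J$.

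\begin{proof}[Proof of ii), iii) and the lower bound in i)]
Let $q^{(n)}$ minimise $\Phi$ among the probability vectors supported on $\{1,\dots,n\}$, and let $q^*$ be the unrestricted minimiser. Both have the form $\frac2E(\mu-\zeta_k)_+$ on the allowed indices, with $\mu$ fixed by normalisation, so both are admissible in Proposition \ref{p:trial}. For $q^*$ a Riemann sum gives $\mu=\frac{5E}{4r}(1+O(\delta))$. With this $\mu$, every $q\ge0$ satisfies
\begin{equation}\label{eq:conv}
\frac{\Phi(q)-\Phi(q^*)}N=\frac E4|q-q^*|^2+\sum_k(\hat\zeta_k-\mu)_+q_k+\mu\Big(\sum_kq_k-1\Big).
\end{equation}
For $x<1$ all $n$ entries of $q^{(n)}$ are positive. In terms of the mean and the variance of $\zeta_1,\dots,\zeta_n$,
$$
\frac{\Phi(q^{(n)})}N=\frac E{4n}+\operatorname{mean}(\zeta)-\frac nE\operatorname{var}(\zeta)=\frac Er\big(g(x)+O(\delta)\big).
$$
For $x\ge1$, and for $q^*$, the same computation gives $g(1)$.

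Let $X_*\in\cE$ be given by Corollary \ref{c:all} b) for $q^*$. Take any $X\in\cE$ with $\ip{H,X}=O(N\delta)$. If $|X|>LN\sqrt\delta$, some convex combination of $X$ and $X_*$ has norm exactly $LN\sqrt\delta$. It is tame by Lemma \ref{l:tame} and has $\Phi\ge EL^2N\delta/4$, which contradicts Corollary \ref{c:all} a). Hence $X$ is tame, and
\begin{equation}\label{eq:ub}
\ip{J,X}\le\ip{W,X}\le EN-\Phi(X)+o_*(N\delta).
\end{equation}
This gives the upper bounds on $F_n$ and $F_*$.

If $X\in\cE$ is chosen independently of $\sigma$, then $\sigma^TX\sigma/\sqrt N\prec\sqrt N\ll N\delta$. Testing with $X_*$ we obtain
\begin{equation}\label{eq:val}
F_*=EN-\Phi(q^*)+o_*(N\delta).
\end{equation}
By \eqref{eq:conv}, \eqref{eq:ub} and \eqref{eq:val}, every maximiser satisfies $|q(X)-q^*|^2\ll\delta$. This is iii). It implies $(1-\rank X/r)_+^3\ll1$, which is the lower bound in i). It also gives
\begin{equation}\label{eq:op}
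\|X\|\ll N\sqrt\delta.
\end{equation}

It remains to bound $F_n$ from below. Take $X$ from Corollary \ref{c:all} b) for $q^{(n)}$. Write $X=X'+X''$, where $X'$ collects the $n$ largest eigenvalues. Then $\Tr X''\ll N$ and $|X''|\ll N\sqrt\delta$. Apply part c) to $X''$, with $a$ a small negative power of $N$ and $z_i=\pm\sqrt\delta$. It gives $\pen(X')\ll N\delta$. Part a) applied to $X'$ now shows that $\ip{H,X''}\ll N\delta$. So part d) applies to $X''$ with $b\ll1$.

Rescale $X'$ to have trace $N$ and write it as $VV^T$ with $V\in\R^{N\times n}$. By d), normalising the rows moves $V$ by $o_*(\sqrt{N\delta})$. The result does not depend on $\sigma$, so $F_n\ge EN-\Phi(q^{(n)})-o_*(N\delta)$.
\end{proof}

Statement iii) does not exclude many very small nonzero eigenvalues. To rule them out we study the multipliers. Let $\Lambda$ be the minimiser in \eqref{eq:sdp} for $J$. Then $S:=\Lambda-J\succeq0$, and $SV=0$ for every maximiser $X=VV^T$.

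\begin{lemma}\label{l:cav}
The vector $d:=\lambda-(E+\delta)\mathbf 1$ satisfies $\rho\cdot d=O(N\delta)$, $|d|^2=O(N\delta)$ and $\min_id_i\ge-o_*(1)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:val}. Since $SV=0$, the matrices $DV$ and $-HV$ agree after projecting their columns on $\sigma^\perp$. By \eqref{eq:op}, the component of $DV$ along $\sigma$ has squared norm at most $\|X\||d|^2/N=o(|d|^2)$. Hence $|d|^2=O(|HV|^2)=O(N\delta)$.

Fix $i$, and use primes for the machine without unit $i$. Up to factors $1+O(1/N)$ in the weights and radii, it is a machine of the same kind. So its maximiser $V'V'^T$ and its multipliers obey \eqref{eq:op} and the bound just proved. Let $w$ be the $i$-th column of $W$ without its diagonal entry. It is independent of $W'$, $\sigma$ and $V'$. Put $y:=(E+\delta+\eta-W')^{-1}w$. Then $|y|_\infty\prec\eta^{-1}N^{-1/2}$ and $\sigma\cdot y\prec\eta^{-1}$. The Schur complement formula and {\bf P2)} give
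$$
y^T(E-W')y\le w\cdot y=E-1/\chi_i+o_*(1).
$$

We need a way to move the other units approximately along $y$. Let $U$ have rows $u_j$, $j\ne i$, with $|u_j|^2=\rho_j$ and $\|U\|^2\le N\sqrt\delta$. Let $v$ be a vector with $|v|^2=\rho_i$, and let $p_j$ be the projection on $u_j^\perp$. We have $\sum_jp_j\succeq N/2$. So there is a vector $\bar v$ such that
$$
t_j:=p_j(y_jv-\sigma_j\bar v)\qquad\text{satisfies}\qquad\sum_j\sigma_jt_j=0,
$$
and $N|\bar v|\le C(|\sigma\cdot y|+|y|\,\|U\|)$. Let $T(U,v)$ have rows $t_j-(1-\sqrt{1-|t_j|^2/\rho_j})u_j$. Then $U+T$ has the same row norms as $U$, and
$$
|T-yv^T|\prec\delta^{1/4}/\eta,\qquad \max_j|T_j|\prec\eta^{-1}N^{-1/2},\qquad |\sigma^TT|\prec\eta^{-2}.
$$
Let $\Lambda''$ be either $\Lambda'$ or the restriction of $\Lambda$. Its diagonal differs from $E\mathbf 1$ by $O(N\sqrt\delta)$ in $|\cdot|_1$. Therefore
\begin{equation}\label{eq:gain}
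2w^TTv-\ip{\Lambda''-J',TT^T}\ge\rho_i\,w\cdot y-o_*(1).
\end{equation}

Now we add unit $i$. Let $h:=V'^T(J_{ji})_{j\ne i}$ be its cavity field. Give it the value $v:=\sqrt{\rho_i}\,h/|h|$, and give the other units the values $V'+T(V',v)$. Since $S'V'=0$, \eqref{eq:gain} yields
$$
F_*\ge F_*'+2\sqrt{\rho_i}\,|h|+\rho_i\,w\cdot y-o_*(1).
$$
Conversely, start from $V$ and call $U$ its other rows. Replace $v_i$ by $0$ and $U$ by $U+T(U,-v_i)$. If $\Delta$ is the total displacement, then $SV=0$ shows that the new value is $F_*-\rho_i\lambda_i-\ip{S,\Delta\Delta^T}$. By \eqref{eq:gain},
$$
F_*'\ge F_*-2\rho_i\lambda_i+\rho_i\,w\cdot y-o_*(1).
$$
Adding the two inequalities gives $\lambda_i\ge|h|/\sqrt{\rho_i}+E-1/\chi_i-o_*(1)$.

Finally, $|h|$ is at least the norm of the component of $V'^Tw$ orthogonal to $V'^T\sigma$. By the Hanson--Wright inequality and \eqref{eq:op}, $|h|^2\ge1/\nu-o_*(1)$. Since $1/\nu=\rho_i/\chi_i^2$, the proof is complete.
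\end{proof}

\begin{proof}[Proof of the upper bound in i)]
The range of every maximiser lies in $\ker S$. We assume $\dim\ker S\ge r(1+2/L)$ and derive a contradiction. Let $\mathcal K:=\ker S\cap\sigma^\perp$. On this space $Hy=-Dy$.

\emph{Step 1: most of the kernel has low energy.} Suppose that the form $H$ on $\mathcal K$ has $k_0:=\lceil1/(L^2\delta)\rceil$ eigenvalues above $L^4\delta$. Let $R$ be the projection on $k_0$ corresponding eigenvectors, and put $Y:=N\delta R/\ip{H,R}$. Then
$$
\ip{H,Y}=N\delta,\qquad \Tr Y\le N/L^4,\qquad |Y|\le N\sqrt\delta/L^3.
$$
Put $z_i:=\min(d_i,1/L)$. By Lemma \ref{l:cav}, $|z|_\infty\le1/L$ and $|\rho\cdot z|\le|\rho\cdot d|+CL|d|^2=O(LN\delta)$. Corollary \ref{c:all} c) with $a=1/L$ gives
$$
N\delta=-\ip{D,Y}\le-\ip{Z,Y}\le|z\cdot(\diag Y)^\circ|+|\rho\cdot z|\frac{\Tr Y}N\prec\frac{N\delta}L,
$$
which is impossible.

So $\mathcal K$ has a subspace of dimension $k:=\lceil r(1+1/L)\rceil$ on which the form $H$ is at most $L^4\delta$. Let $Y$ now be $N/k$ times the projection on this subspace. Then $Y\preceq(NL^4\delta/k)\,G$, so $Y$ is tame by Lemma \ref{l:tame} b). By Corollary \ref{c:all} d), the vector $u:=\diag Y-\rho$ satisfies
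\begin{equation}\label{eq:hub}
\sum_i\min(u_i^2,|u_i|)\prec L^8N\delta.
\end{equation}

\emph{Step 2: this subspace can be populated at a quadratic cost.} Let $X$ be a maximiser and $\tau:=L^{-11}$. Write $(1-\tau)X+\tau Y=UU^T$. Then $SU=0$ and $\diag UU^T=\rho+\tau u$. Let $I:=\{i:u_i>\max_j\rho_j\}$. We rescale the rows outside $I$ to have squared norm $\rho_i$, and leave the others alone. This gives
$$
\hat X:=(U+\Delta)(U+\Delta)^T,\qquad \Delta=\diag(f)U,\qquad |f|_\infty=O(\tau),\qquad |f|^2\prec\tau^2L^8N\delta.
$$
The matrix $\hat X$ is tame and $\ip{H,\hat X}\lx N\delta$. Its diagonal is $\rho+\tau u1_I$, so $\pen(\hat X)\ll N\delta$ by \eqref{eq:hub}.

We expand $\ip{\Lambda-W,\hat X}$ in $\Delta$, using $(\Lambda-W)U=-\iota\sigma\sigma^TU/\sqrt N$. The constant term is nonpositive. The quadratic term is at most $C(|f|^2+|d|\,|f|\,|f|_\infty)\prec\tau^2L^8N\delta$. The linear term vanishes if $\iota=0$. If $\iota=1$, multiplying the same identity by $\sigma^T$ gives $|\sigma^TU|\le C\|U\|$. Also $|\sigma^T\Delta|\le\|U\|\,|f|$. So the linear term is at most $C\|U\|^2|f|/\sqrt N$, which is $\ll N\delta$ by \eqref{eq:op}.

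Since $u_i>0$ on $I$, Lemma \ref{l:cav} and \eqref{eq:hub} give
$$
\ip{E-\Lambda,\hat X}=EN-F_*+\tau\sum_{i\in I}(E-\lambda_i)u_i\le EN-F_*+o_*(N\delta).
$$
We add these estimates and use Corollary \ref{c:all} a) and \eqref{eq:val}. The result is
\begin{equation}\label{eq:up}
\Phi(\hat X)-\Phi(q^*)\le O_\prec(L^{-14}N\delta).
\end{equation}

\emph{Step 3: the cost must be linear.} The $k$ largest eigenvalues of $\hat X/N$ are at least $\tau/(2k)$, and $\Tr\hat X\ge N$. For $r(1+\frac1{2L})\le j\le k$ we have $\hat\zeta_j-\mu\ge c\delta/L$. So \eqref{eq:conv} gives
$$
\Phi(\hat X)-\Phi(q^*)\ge c\,\tau N\delta/L^2=cL^{-13}N\delta.
$$
This contradicts \eqref{eq:up}. Hence $\dim\ker S<r(1+2/L)$, which completes the proof of Theorems \ref{th:main} and \ref{th:cut}.
\end{proof}

\end{document}
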